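# A Sharp Threshold for Exact Hybrid Probabilistic Inference on Random Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) is #P-hard on path-shaped problems in the worst case, yet the message-passing solver MP-WMI performs well on randomly generated paths. We determine which behavior is typical for a basic family. The variables lie in the unit interval and satisfy $|X_i-X_{i-1}|<a_i$, with widths $a_i$ drawn uniformly from $[\alpha,\beta]$. The answer changes at $\beta=1/2$. Above this value, MP-WMI runs in polynomial time with high probability. Below it, solving even an inverse-polynomial fraction of the instances is #P-hard under randomized reductions. The reduction takes polynomial time when one variable carries a monomial weight, and quasi-polynomial time for the unweighted volume. Hardness also holds for a small random perturbation of *every* sequence of widths below the threshold. To our knowledge, this is the first worst-case to average-case reduction for WMI or for the volume of a natural random polytope.

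## 1 Introduction

Many probabilistic models combine continuous quantities with arithmetic constraints. A rating system, for instance, may require that a player's skill changes by a bounded amount between matches. Weighted model integration (Belle et al., 2015) expresses inference in such models as an integral over the solutions of a formula.

Zeng et al. (2020a) introduced MP-WMI, an exact solver that passes piecewise polynomial messages along a tree. Their bound on its running time is exponential in the diameter of the tree, and WMI on paths is indeed #P-hard (Zeng et al., 2019; 2020b). Their experiments point the other way: MP-WMI solves random path problems with 90 variables, more than it manages on stars.

The known hard paths encode subset sum in constants tuned to exponential precision, and any noise destroys the encoding. Worst-case results therefore leave open whether some better solver could handle all but a negligible set of problems.

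We make two contributions. First, we identify a regime in which randomness keeps the messages small, whatever the diameter. Second, we prove that just outside this regime almost every instance is hard for every exact solver, assuming only that #P is hard in the worst case. For the family we study, MP-WMI thus reaches the computational threshold.

Average-case hardness is usually proved by interpolation, which requires the answer to be a low-degree polynomial of the input. A volume is only piecewise polynomial, with exponentially small pieces, so interpolation reveals just the polynomial of one random piece. We show that this single polynomial is already hard. Its derivatives count walks confined to an interval, and an arbitrary knapsack problem can be hidden among these walks with a negligible change to the input distribution.

Section 2 gives the background and Section 3 states the results. Sections 4 and 5 develop the two halves of the reduction, and Section 6 discusses related work. Complete proofs are in the Appendix.

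## 2 Background

**Notation.** We write $\llbracket\cdot\rrbracket$ for an indicator, $e_i$ for a unit vector, and $\partial_v$ for the derivative in direction $v$, with $\partial_i=\partial_{e_i}$. For $\sigma\in\{\pm1\}^\ell$ we let $\operatorname{sgn}\sigma=\prod_i\sigma_i$.

**Weighted model integration.** For a formula $\Delta$ of linear real arithmetic and a weight $w$, let $\mathsf{WMI}(\Delta,w)=\int_{x\models\Delta}w(x)\,dx$. The case $w=1$ is model integration, that is, volume computation.

**Definition 1 (Path problem).** For *widths* $a\in[0,1]^n$, let
$$\Delta_a=\bigwedge_{i=0}^n(0<X_i<1)\ \wedge\ \bigwedge_{i=1}^n|X_i-X_{i-1}|<a_i .$$
For $D\in\{0,2n\}$, let $V_D(a)=\mathsf{WMI}(\Delta_a,X_n^D)$.

The quantity $V_0$ is the volume of a convex polytope. So is $V_{2n}$, since its weight can be replaced by $2n$ extra variables with $0<Y_j<X_n$.

**Example 2 (Skill over time).** Let $X_i$ be a player's normalized skill at match $i$, and let $a_i$ be the largest change possible since the previous match. Then $\Delta_a$ places the constraint from the running example of Zeng et al. (2020a) on the graph of their PATH benchmark.

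**Messages.** The map $x\mapsto1-x$ preserves $\Delta_a$, so we may symmetrize the weight. The messages sent toward $X_0$ are then
$$\mu_n(y)=\llbracket0<y<1\rrbracket\,\frac{y^D+(1-y)^D}{2},\qquad \mu_{i-1}(y)=\llbracket0<y<1\rrbracket\int_{y-a_i}^{y+a_i}\mu_i, \tag{1}$$
and $V_D=\int\mu_0$. MP-WMI stores each message as a list of polynomial pieces separated by *critical points*.

**Definition 3 (Random path problem).** Fix a rational $\eta>0$ and a precision $B\ge4n$. Let $I_i=[c_i-\eta,c_i+\eta]\subseteq[0,1]$ be *windows* with arbitrary rational centers of at most $B$ bits. Each $a_i$ is drawn independently and uniformly from $I_i\cap2^{-B}\mathbb Z$.

Equal windows give i.i.d. widths. General windows give a random perturbation of an adversarially chosen instance.

## 3 Tractable and Hard Random Problems

Throughout, $n$ is sufficiently large. Implicit constants depend only on $\eta$ and on the rational $\beta$ in the following theorems.

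**Theorem 4 (Above the threshold).** *Fix $\beta>1/2$, and suppose that $\max I_i\ge\beta$ for all $i$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, MP-WMI computes $V_D(a)$ and all marginal densities in time $(nB/\delta)^{O(1)}$.*

*Sketch of Proof.* Critical points move by $\pm a_i$ and disappear when they leave $(0,1)$. A block of constant length removes all incoming critical points with constant probability, so none survives for more than $O(\log(n/\delta))$ steps. ∎

**Theorem 5 (Below the threshold).** *Fix $\beta<1/2$. There are a constant $c>0$ and a randomized reduction with the following property. Suppose that $\max I_i\le\beta$ for all $i$. Let $\mathcal A$ be an algorithm that runs in time $T\ge nB$ and outputs $V_D(a)$ with probability at least $1/T$, over $a$ and its own coins.*

*Given the windows and $\mathcal A$, the reduction computes the permanent of any $0/1$ matrix of order at most $n^c$, with probability at least $2/3$. It runs in time*

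1. *$T^{O(1)}$ if $D=2n$;*
2. *$T^{O(1)}n^{O(\log n)}$ if $D=0$.*

The algorithm $\mathcal A$ need not know when it is right. The permanent is #P-complete (Valiant, 1979), so the two theorems give a sharp threshold.

**Corollary 6.** *Fix rationals $0\le\alpha<\beta\le1$, let every window be $[\alpha,\beta]$, and let $B=4n$. If $\beta>1/2$, MP-WMI runs in polynomial time with probability at least $1-1/n$. If $\beta<1/2$, then:*

1. *no polynomial-time algorithm computes $V_{2n}$ with inverse-polynomial probability, unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$;*
2. *no quasi-polynomial-time algorithm computes $V_0$ with inverse-quasi-polynomial probability, unless every #P function has a randomized quasi-polynomial-time algorithm.*

Some assumption on precision is necessary. Every critical point lies on the grid $2^{-B}\mathbb Z$, so MP-WMI would always be polynomial if $B=O(\log n)$.

The next two sections prepare the proof of Theorem 5 and assume $\beta<1/2$.

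## 4 From Model Integrals to Walks

### 4.1 Chamber Polynomials

Remove from $(0,1)^n$ all hyperplanes $\langle s,a\rangle=0$ and $\langle s,a\rangle=1$ with $s\in\{-1,0,1\}^n\setminus\{0\}$. We call the remaining connected components *chambers*.

**Proposition 7.** *On each chamber, $V_D$ is a polynomial of degree at most $n+D+1$. Its coefficients are rational, and their denominators have no prime factor larger than $n+D+1$.*

A *walk* is a vector $\sigma\in\{\pm1\}^n$ with $\sigma_1=+1$. Its positions are $y_r=\sum_{i\le r}\sigma_ia_i$, and it *survives* if they all lie in $(0,1)$. The set of surviving walks depends only on the chamber.

**Proposition 8.** *Let $v_2,\dots,v_{n+D}\in\mathbb Q^n$, where $v_r$ vanishes on all coordinates larger than $r$. On each chamber,*
$$\partial_{v_{n+D}}\cdots\partial_{v_2}\,\partial_1^2\,V_D=-2\,D!\sum_{\sigma\text{ survives}}\operatorname{sgn}\sigma\prod_{r=2}^{n+D}\langle v_r,\sigma\rangle. \tag{2}$$

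### 4.2 Selecting Walks

The linear factors in (2) let us discard unwanted walks.

**Definition 9 (Pattern).** A *pattern* is a word $\pi\in\{+,-,*\}^n$ with $\pi_1=+$. Step $i$ is *prescribed* if $\pi_i\ne*$. Let $N(a,\pi)$ be the sum of $\operatorname{sgn}\sigma$ over the surviving walks that agree with $\pi$ on all prescribed steps. The pattern is *$(\theta,L_0)$-loose* if, whenever $L_0\le L<n$, at least $\theta L$ of its last $L$ entries are $*$.

**Proposition 10.** *Let $p>n+D+1$ be prime, and suppose we can evaluate the polynomial of the chamber of $a$ at any point of $\mathbb F_p^n$. Given $\pi$, we can compute $N(a,\pi)\bmod p$ using the following number of evaluations and field operations:*

1. *$n^{O(1)}$, if $D=2n$;*
2. *$2^{O(L_0)}n^{O(\log n)}$, if $D=0$ and $\pi$ is $(\theta,L_0)$-loose for a constant $\theta>0$.*

The pattern is never shown to $\mathcal A$. Only the widths need to look random.

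## 5 Planting a Counting Problem

A *knapsack instance of size $m$* consists of at most $m$ positive integers $w_i$ with sum below $2^m$, together with an integer $0\le b<2^m$. Its *count* is the number of subsets with sum at most $b$. We construct a sampler that outputs almost perfectly random widths $a$ and a pattern $\pi$ such that $|N(a,\pi)|$ is this count.

### 5.1 Steering

Put
$$\lambda=\tfrac18\min(\eta,1-2\beta),\quad K_1=\lceil1/\eta\rceil+2,\quad K=2\lceil4/\lambda\rceil K_1,\quad \rho=\frac{\lambda\,2^{-K}}{16K},\quad \gamma=\frac{\rho}{20}.$$
These are all constants. In the next two propositions, walks start at an arbitrary $y\in[0,1]$, may begin with either sign, and use any run of consecutive windows, renumbered from $1$.

**Proposition 11.** *There are $\ell\le K_1$, widths with $|a_i-c_i|\le\eta/2$, and $\sigma\in\{\pm1\}^\ell$ such that $y_1,\dots,y_\ell\in[\lambda,1-\lambda]$, $\sigma_\ell=-1$ and $y_\ell=\lambda$.*

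**Proposition 12.** *There are $\ell\le K$, widths with $|a_i-c_i|\le3\eta/4$, and distinct $\sigma,\sigma'\in\{\pm1\}^\ell$ such that:*

1. *both walks stay in $[\lambda/2,1-\lambda/2]$ from their first step on;*
2. *$\operatorname{sgn}\sigma=\operatorname{sgn}\sigma'$ and $\langle\sigma'-\sigma,a\rangle=0$;*
3. *$|\langle\sigma''-\sigma,a\rangle|\ge\rho$ for every other $\sigma''\in\{\pm1\}^\ell$.*

Since $K$ is constant, these data can be found by solving constantly many linear programs.

### 5.2 Cuts and Forks

The sampler draws widths from left to right. It tracks a reference point in $[0,1]$, the *origin*, which starts at $a_1$. A *particle* is a partial walk that has survived so far and agrees with the pattern. We describe a particle by its offset from the origin. A step that moves the origin and all particles in the same direction changes no offset.

We use two operations. Each specifies *target widths* for the next $\ell\le K$ steps.

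**Cut at $h$, for $|h|\le2\gamma$.** Apply Proposition 11 to the origin, add $\lambda+h$ to the last width, and prescribe the signs. This removes the particles with offset at most $h$. The mirror image removes those with offset at least $h$. Two cuts *restrict* the offsets to an interval, which will always contain $0$.

**Fork with gap $d$, for $|d|\le2\gamma$.** Apply Proposition 12 to the origin. Choose a *pivot* $j$ with $\sigma_j\ne\sigma'_j$, and move $a_j$ so that $\langle\sigma'-\sigma,a\rangle=d$. The origin follows $\sigma$. The pattern on these steps can later be set in three ways:

- to $\sigma$, which leaves a particle at offset $x$ where it is;
- to $\sigma'$, which moves it to $x+d$;
- to $*\cdots*$ (an *open* fork), which produces both $x$ and $x+d$, plus distant particles that the next restriction removes.

The sampler cannot choose the widths, so it waits for them. Put $k=6m$ and $R=3Kk$, and let $\varepsilon$ be the largest power of two below $\gamma/(100R)$. A *cell* is an interval $[i\varepsilon,(i+1)\varepsilon)$ with $i\in\mathbb Z$.

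In a *trial*, the sampler computes the targets and draws the next $\ell$ widths from their true distribution. It accepts if every width lies in the cell of its target. Otherwise it keeps the widths, prescribes each step in the direction from the origin toward $1/2$, and starts a new trial.

### 5.3 Gadgets with Exact Gaps

Waiting controls a gap only to within $O(\varepsilon)$, whereas knapsack needs exponential precision. The *gadget for $t$*, where $0<t\le(2K+2)\varepsilon$, supplies it. The gadget draws a secret uniform $z\in\{0,1\}^k$ and proceeds as follows.

1. **Split.** Fork with gap $\gamma$, and restrict to $(-\gamma/2,3\gamma/2)$. Let $d_0$ be the actual gap.
2. **Hop.** For $i=1,\dots,k$, perform two forks with gap $(-1)^i2\gamma$, and let $d_i^0,d_i^1$ be their actual gaps. Fork number $z_i$ is open, and the other is set to $\sigma$. Then restrict to $(-3\gamma/2,\gamma/2)$ for odd $i$, and to $(-\gamma/2,3\gamma/2)$ for even $i$.
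3. **Merge.** Perform an open fork with gap $-\gamma$, modified as described below, and restrict to $(-\gamma/2,\gamma/2)$. Let $d_*$ be the actual gap.

One copy of each particle stays fixed while the other hops back and forth over it. Just before the merge, their distance is
$$g=d_0+\sum_{i=1}^kd_i^{z_i}.$$

Let $\tilde g/2$ be obtained from the grid number $g/2$ by replacing its binary digits below $2^{-2m}$ with fresh random digits. In the merging fork, the pivot is accepted in any of the $2R+1$ cells nearest its target. After acceptance, let $a_j^\circ$ be the pivot value that would give $\tilde g+d_*=t$. The sampler keeps the cell of $a_j$ and **overwrites** its residue modulo $\varepsilon$ with that of $a_j^\circ$.

We call the gadget *exact* if now $a_j=a_j^\circ$. In that case the two copies end at distance $t$, up to an error of $2^{1-2m}$. The overwrite is the sampler's only departure from the true distribution, and the secret $z$ hides it.

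**Proposition 13.** *There are constants $C,\theta>0$ such that the following holds for large $m$ and $n\ge m^C$. Given the windows and a knapsack instance of size $m$, a polynomial-time sampler outputs $(a,\pi)$ such that:*

1. *the law of $a$ is within total variation distance $2^{-\Omega(m)}$ of that in Definition 3;*
2. *with probability $1-2^{-\Omega(m)}$, $|N(a,\pi)|$ is the knapsack count;*
3. *for every $L_0$, $\pi$ is $(\theta,L_0)$-loose with probability $1-O(e^{-\theta L_0})-2^{-\Omega(m)}$.*

To prove Theorem 5, we sample $(a,\pi)$ and query $\mathcal A$ in a tiny box containing $a$. We list-decode the chamber polynomial from the answers and apply Proposition 10.

## 6 Related Work

Exact volume computation is #P-hard (Dyer and Frieze, 1988), although volumes of convex bodies can be approximated in randomized polynomial time (Dyer et al., 1991). Our hardness results concern exact inference only. For WMI, Zeng and Van den Broeck (2019) and Zeng et al. (2020a) give algorithms for shallow trees. Closest to our question, Zeng et al. (2019; 2020b) prove worst-case hardness on paths by a reduction from subset sum.

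Average-case hardness by interpolation goes back to Lipton (1991). Cai et al. (1999) reach inverse-polynomial success probability for the permanent, and we reuse their method for choosing among candidate answers. Later results cover clique counting (Boix-Adserà et al., 2019) and the Sherrington–Kirkpatrick partition function (Gamarnik and Kızıldağ, 2021). In those problems a single polynomial describes all instances of a given size. Here the polynomial itself is random.

Hiding a subset sum among random numbers is an idea of Impagliazzo and Naor (1996), and a related idea underlies Ajtai (1996). Proposition 8 iterates the differentiation rule for box splines (de Boor et al., 1993), in the presence of absorbing boundaries.

Beier and Vöcking (2006) show that binary optimization problems with pseudo-polynomial algorithms have polynomial smoothed complexity. Theorem 5 shows that this principle does not extend to exact integration, unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$.

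## 7 Conclusions

For random path problems, exact inference has a sharp computational threshold, and message passing is efficient all the way to it. Below the threshold, hardness is typical and persists around every choice of widths.

Our results do not cover the critical value $\beta=1/2$, sequences of windows that meet neither theorem's hypothesis, or noise that vanishes with $n$. It also remains open whether the reduction for $V_0$ can be made polynomial, and whether a similar dichotomy holds for general linear constraints.

## A Proofs

We use three published results.

**Leftover hashing** (Håstad et al., 1999). Let a random seed $E$ determine a map $H:\{0,1\}^k\to S$ whose values are uniform and pairwise independent. If $z$ is uniform and independent of $E$, then $(E,H(z))$ is within total variation distance $\sqrt{|S|2^{-k}}$ of $E$ paired with an independent uniform element of $S$.

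**Local list decoding** (Sudan et al., 2001). There is an absolute constant $C_0$ with the following property. Given oracle access to $F:\mathbb F_p^n\to\mathbb F_p$, a degree $d$, and $\zeta>C_0\sqrt{d/p}$, a randomized algorithm outputs a list of randomized oracle programs. With constant probability, every polynomial of degree at most $d$ that agrees with $F$ on a $\zeta$ fraction of points is computed at every point, with bounded error, by one of the programs. All running times are polynomial in $n,d,1/\zeta,\log p$.

**Univariate reconstruction** (Sudan, 1997). Given $P$ distinct points of $\mathbb F_q^2$, all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{2dP}$ of them can be listed in randomized time polynomial in $P,d,\log q$.

### A.1 THEOREM 4

Let $\nu=\min(2\eta,\beta-1/2)$. Each window contains an interval $J_i\subseteq[1/2,1]$ of length $\nu$. Divide the steps into blocks of length $K'=\lceil6/\nu\rceil$. Call a block *blocking* if no walk, from any starting point, stays in $(0,1)$ throughout it.

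Suppose all widths in a block lie in their intervals $J_i$. A walk that stays in $(0,1)$ must alternate signs, because two equal consecutive signs move it by at least $1$. Its displacement is therefore $\pm\sum_i(-1)^ia_i$.

Choose the overall sign so that this sum is nonnegative at the midpoints of the $J_i$. If each $a_i$ lies in the outer third of $J_i$ that increases the sum, then the sum is at least $K'\nu/6\ge1$. So blocks are blocking independently, each with probability at least some constant $q_0>0$. With probability at least $1-\delta$, every run of $\lceil q_0^{-1}\ln(n/\delta)\rceil$ blocks contains a blocking one.

By (1), the critical points of $\mu_{i-1}$ are $0$, $1$, and those $\xi\pm a_i\in(0,1)$ for which $\xi$ is a critical point of $\mu_i$. Each is thus the endpoint of a walk that starts at $0$ or $1$ and then stays in $(0,1)$. On the event above, these walks have length $O(\log(n/\delta))$, so every message has $(n/\delta)^{O(1)}$ pieces. The same argument applies to the opposite pass.

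Each piece has degree $O(n)$. By the expansion in A.2, it is a sum of $2^{O(n)}$ terms, each obtained by $O(n)$ integrations and substitutions of grid numbers. Its coefficients therefore have magnitude $2^{\mathrm{poly}(n)}$ and a common denominator of $\mathrm{poly}(n,B)$ bits. The time bound follows. ∎

### A.2 PROPOSITION 7

Fix a chamber. We claim that, for almost every $y$, $\mu_i(y)$ is a sum of terms $Q(y,a)\llbracket y>\xi(a)\rrbracket$, where:

- $Q$ is a polynomial of degree at most $n-i+D$;
- $\xi(a)=\omega+\langle s,a\rangle$, with $\omega\in\{0,1\}$ and $s\in\{-1,0,1\}^n$ supported on indices larger than $i$.

This holds for $i=n$. Integrating a term over $(y-a_i,y+a_i)$ gives two terms, with thresholds $\xi\mp a_i$ and degree larger by at most one.

Multiplying by $\llbracket y>0\rrbracket-\llbracket y>1\rrbracket$ replaces a threshold $\xi$ by $\max(\xi,0)$ and $\max(\xi,1)$. Each maximum is attained by the same argument throughout the chamber, which proves the claim.

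A final integration up to $1$ gives $V_D$. All substitutions have integer coefficients, and all divisions are by integers at most $n+D+1$. ∎

### A.3 PROPOSITION 8

Integrating out $X_0$ gives
$$V_D=\int_0^1\mu_1(y)\big(\min(y+a_1,1)-\max(y-a_1,0)\big)\,dy.$$
Hence $\partial_1^2V_D=-\mu_1(1-a_1)-\mu_1(a_1)=-2\mu_1(a_1)$, by symmetry.

For a partial walk $\sigma$ of length $r$, let $G_\sigma(a)=\mu_r(y_r)$. It vanishes on the chamber if $y_r\notin(0,1)$. Otherwise, for $r<n$,
$$G_\sigma=\int_{y_r-a_{r+1}}^{y_r+a_{r+1}}\mu_{r+1}.$$
The integrand does not depend on $a_1,\dots,a_{r+1}$. It is continuous at both limits, since neither equals $0$ or $1$ in a chamber. For $v$ supported on the first $r+1$ coordinates, it follows that
$$\partial_vG_\sigma=\langle v,\sigma^+\rangle\,G_{\sigma^+}-\langle v,\sigma^-\rangle\,G_{\sigma^-},$$
where $\sigma^\pm$ are the two extensions of $\sigma$.

Applying this with $v_2,\dots,v_n$ in turn gives
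$$-2\sum_{\sigma\text{ survives}}\operatorname{sgn}\sigma\ \mu_n(\langle\sigma,a\rangle)\prod_{r=2}^n\langle v_r,\sigma\rangle.$$
Each of the remaining $D$ derivatives contributes a factor $\langle v_r,\sigma\rangle$ and differentiates $\mu_n$ once. Since $D$ is even, $\mu_n^{(D)}=D!$ on $(0,1)$. ∎

### A.4 PROPOSITION 10

Partition $\{2,\dots,n\}$ into blocks, and let block $j$ contain $n_j$ prescribed steps. Put $f_j=\frac12\sum_i(e_1-\pi_ie_i)$, summing over those steps. Since $\sigma_1=1$, the number of prescriptions in block $j$ that $\sigma$ violates is $\langle f_j,\sigma\rangle\in\{0,\dots,n_j\}$. Therefore
$$\llbracket\sigma\text{ agrees with }\pi\rrbracket=\prod_j\prod_{l=1}^{n_j}\langle e_1-f_j/l,\ \sigma\rangle. \tag{3}$$

Suppose the factors of (3) can be assigned to distinct indices $r$ in (2) while respecting the support condition. Use $v_r=e_1$ at all other indices. Then (2) equals $-2D!\,N(a,\pi)$.

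The differential operator expands into at most $\prod_j(n_j+1)$ monomials in $\partial_1$ and the $\partial_{f_j}$, each of order $n+D+1$. On a polynomial of at most that degree, each monomial equals the corresponding iterated finite difference. These differences need only the values at
$$l_0e_1+\sum_jl_jf_j,\qquad 0\le l_0\le n+D+1,\quad 0\le l_j\le n_j .$$
All denominators are invertible modulo $p$, so the identity holds in $\mathbb F_p$. The cost is polynomial in $n$ and $\prod_j(n_j+1)$. It remains to choose the blocks and the assignment.

*Case $D=2n$.* Use a single block, and assign its factors to indices $r>n$, where the support condition is vacuous.

*Case $D=0$.* Let $\phi(L)$ be the number of prescribed steps among the last $L$. Set $L^{(0)}=n-1$, and set $L^{(j)}=\phi(L^{(j-1)})$ for as long as $L^{(j-1)}\ge L_0$. Looseness gives $L^{(j)}\le(1-\theta)L^{(j-1)}$, so this stops after $O(\log n)$ rounds.

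Block $j$ consists of the last $L^{(j-1)}$ steps without the last $L^{(j)}$. The remaining steps, fewer than $L_0$, form singleton blocks. Thus $\prod_j(n_j+1)\le2^{L_0}n^{O(\log n)}$.

Match the factors of each block with its prescribed steps. Assign the factor of the $l$-th prescribed step from the end to the index $n+1-l$. For a factor in block $j$ we have $l\le L^{(j)}$, while its support ends at or before $n-L^{(j)}$. For a singleton $\{i\}$ we have $l\le n+1-i$. The support condition holds in both cases. ∎

### A.5 PROPOSITION 11

Take a first step of width $c_1$ in the direction of $1/2$. It lands in $[\lambda,1-\lambda]$.

Suppose every point of an interval $J\subseteq[\lambda,1-\lambda]$ is reachable by a walk that stays in $[\lambda,1-\lambda]$. Let $A=[c_i-\eta/2,c_i+\eta/2]$ be the set of widths allowed next. There are three cases.

- If $\lambda\in J-A$, we are done.
- If $J-A$ lies above $\lambda$, replace $J$ by $J-A$.
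- If $J-A$ lies below $\lambda$, then $J+A\subseteq[\lambda,\lambda+2\beta]\subseteq[\lambda,1-\lambda]$. Replace $J$ by $J+A$.

In the last two cases the length of $J$ grows by $\eta$. This can happen at most $1/\eta$ times. ∎

### A.6 PROPOSITION 12

Consider the walks that stay in $[\lambda,1-\lambda]$. Each has such a continuation for every width, because $1-2\lambda\ge2\beta$. Applying Proposition 11 to the endpoint of one of them increases their number, since its last step can go either down to $\lambda$ or up to at most $\lambda+2\beta$.

After $2\lceil4/\lambda\rceil$ applications there are more than $2\lceil4/\lambda\rceil$ such walks, all of the same length $\ell\le K$. Two of them, $\sigma$ and $\sigma'$, have equal sign and end within $\lambda/4$ of each other. Choose $j$ with $\sigma_j\ne\sigma_j'$, and move $a_j$ by at most $\lambda/8$ so that their endpoints coincide.

Now perturb each other width uniformly by at most $\lambda/(8K)$, and compensate in $a_j$ to preserve the coincidence. Altogether, every position has moved by less than $\lambda/2$ and every width by at most $\lambda/4$. This gives (1), (2) and the bound on the widths.

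Let $\sigma''\notin\{\sigma,\sigma'\}$. The nonzero vectors $\sigma''-\sigma$ and $\sigma'-\sigma$ have different supports, so they are not parallel. Hence $\langle\sigma''-\sigma,a\rangle$ is a nonconstant affine function of the free widths, with integer slopes. Its absolute value is below $\rho$ with probability at most $8K\rho/\lambda=2^{-K-1}$. By a union bound, (3) holds for some perturbation. ∎

### A.7 PROPOSITION 13

**The sampler.** Let $u=2^{-m-3}\varepsilon$. Use the *item values* $t=8w_iu$, and the *tuning values* $t=2^ju$ for all $j\ge0$ with $2^ju\le(2K+2)\varepsilon$. For each of these $O(m)$ values, run $(2R+1)m$ gadgets. Then perform a final cut from above at $(K+2)\varepsilon$.

Fill the remaining steps with *tail trials*. A tail trial applies Proposition 11 and adds $2\lambda$ to the last width. It accepts if all widths are within $\lambda/(4K)$ of their targets. On acceptance, its last step is marked $*$, the origin moves up at that step, and the other steps are prescribed. Rejected trials, and any final steps too few for a trial, are prescribed toward $1/2$ as before.

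The choice of targets and the motion of the origin depend only on the widths already output. They do not otherwise depend on the secrets, or on how the forks are set.

**Length.** There are $O(m^4)$ operations before the tail. Each trial accepts with probability at least $\varepsilon^K$, and $\varepsilon=\Theta(1/m)$. Except with probability $O(m^4e^{-m})$, all operations finish within $O(m^{K+5})$ steps, which is at most $n/2$ for $C=K+6$. For the analysis, extend the sequence of windows indefinitely and truncate the output to $n$ steps.

**(1) The distribution.** Without overwrites, every width is a fresh draw from its true distribution. Consider one gadget, and condition on everything before it.

In an accepted trial, the widths are uniform in their cells, and half the gap is a signed sum of widths that includes the pivot. So the numbers $d_i^0/2$ and $d_i^1/2$, taken modulo $\varepsilon$, are independent and uniform on the grid.

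Two distinct secrets select different gaps in some round. Hence the values of $g/2\bmod\varepsilon$, indexed by $z$, are uniform and pairwise independent. So are their roundings down to multiples of $2^{-2m}$.

Let $E$ consist of all widths up to the end of the merging fork, with the pivot replaced by its cell. Then $z$ is independent of $E$. By leftover hashing and the fresh low digits, $(E,\ \tilde g/2\bmod\varepsilon)$ is within $\sqrt{2^{2m-k}}=2^{-2m}$ of $E$ paired with an independent uniform residue.

Given $E$, the number $a_j^\circ$ is $\pm\tilde g/2$ plus a fixed grid number. Its residue is therefore equally close to uniform, which is the law of the residue it replaces. Summing over the $O(m^3)$ gadgets proves (1).

**(2) The count.** We first bound the errors.

- A cut is within $K\varepsilon$ of its target.
- An ordinary gap is within $2K\varepsilon$ of its target, so a hopping copy accumulates error at most $2K(k+1)\varepsilon\le R\varepsilon$.
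- A merging gap is within $3R\varepsilon$ of its target.
- With the settings chosen below, every particle entering a gadget has offset at most $(4K+6)\varepsilon\le R\varepsilon$ in absolute value.

These errors sum to less than $\gamma/10$.

A particle within $3\gamma$ of the origin survives rejected trials, because $1/2+\beta+3\gamma<1$. By Propositions 11 and 12, it also survives both designated walks of a fork, and all steps of a cut except possibly the last. By Proposition 12(3), any other descendant of an open fork has offset larger than $10\gamma$ in absolute value. No further fork is opened before the next restriction, which removes it.

Now follow one particle through a gadget, ignoring errors.

| Stage | Copies before | Copies after the open fork | Copies kept |
|---|---|---|---|
| Odd hop | $0,\ \gamma$ | $0,\ -2\gamma;\ \ \gamma,\ -\gamma$ | $0,\ -\gamma$ |
| Even hop | $0,\ -\gamma$ | $0,\ 2\gamma;\ \ -\gamma,\ \gamma$ | $0,\ \gamma$ |
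| Merge | $0,\ \gamma$ | $0,\ -\gamma;\ \ \gamma,\ 0$ | $0,\ 0$ |

Every listed offset is at least $\gamma/2$ from the cuts, so the errors change no decision. Each copy has exactly one surviving descendant at each stage.

A particle at $x$ therefore leaves the gadget as $x$, as $x+g+d_*$, or as both, according to whether the splitting fork is set to $\sigma$, set to $\sigma'$, or open.

In an accepted merging fork, $a_j^\circ$ differs from the pivot's target by at most
$$\tfrac12|\tilde g-\gamma|+\tfrac12t+K\varepsilon\le K(k+4)\varepsilon<R\varepsilon .$$
So it lies in one of the $2R+1$ accepted cells. Given everything else, the pivot's cell is uniform among them. Thus each gadget is exact with conditional probability $1/(2R+1)$. Except with probability $O(me^{-m})$, every value $t$ has an exact gadget.

Select one exact gadget for each value, and set the splitting forks of all other gadgets to $\sigma$. Open the splitting forks of the selected item gadgets.

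Let $h\in[2\varepsilon,(2K+2)\varepsilon]$ be the actual location of the final cut, and let $\tau=\lfloor h/u\rfloor-8b-3\ge0$. Set the selected tuning gadgets to $\sigma'$ or $\sigma$ according to the binary digits of $\tau$.

Before the final cut there is now exactly one particle for each subset $S$ of the items. Its offset is
$$\Big(\tau+8\sum_{i\in S}w_i\Big)u,$$
up to an error of $O(m2^{-2m})<u$. Since $\tau+8b+3\le h/u<\tau+8b+4$, the particle survives the cut exactly when $\sum_{i\in S}w_i\le b$.

At the $*$ step of an accepted tail trial, moving down takes every particle below $0$. Moving up takes it to at most $2\beta+4\lambda<1$. So the tail preserves the number of particles.

Any two surviving walks differ only by exchanges of $\sigma$ and $\sigma'$ within forks, and hence have the same sign. This proves (2).

**(3) Looseness.** Suppose the tail begins by step $n/2$. Then the last $L$ steps contain at least $L/(2K)-2$ complete tail trials. Given the past, each accepts with at least a fixed positive probability, and each acceptance contributes a $*$. A Chernoff bound, summed over $L\ge L_0$, proves (3) for a small enough constant $\theta$. ∎

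### A.8 THEOREM 5

Let $r=\lfloor n^c\rfloor$, and choose a prime $q$ with $r^2$ bits. The permanent of a nonnegative integer matrix is a #P function, and the standard reduction to subset sum can be made parsimonious. So the permanent of any matrix over $\mathbb F_q$ of order at most $r$ is, modulo $q$, the difference of two knapsack counts of size $m$, where $r\le m\le r^{O(1)}$. Fix $c$ so that $n\ge m^C$.

If $T\ge2^{c_0r}$ for a small constant $c_0>0$, Ryser's formula computes the permanent in time $T^{O(1)}$. Assume otherwise. Then all errors of size $2^{-\Omega(m)}$ are $o(1/T)$.

**Good boxes.** Choose a prime $p\in(2^n,2^{n+1})$. Divide the grid points of each window into runs of $p$ consecutive points, discarding a remainder. A *box* is a product of runs. Its sides have length at most $2^{1-3n}$.

For a true random $a$, the box of $a$ meets a given chamber hyperplane with probability $O(n2^{-3n})$. There are at most $2\cdot3^n$ such hyperplanes. So, except with probability $2^{-\Omega(n)}$, $a$ lies in a box that is contained in one chamber.

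Fix the coins of $\mathcal A$ at random. Call a box *good* if it lies in one chamber and $\mathcal A$ is correct on at least a $1/(2T)$ fraction of it. By averaging, a true random $a$ lies in a good box with probability at least $1/(2T)-2^{-\Omega(n)}$.

**A list containing a knapsack count.** Sample $(a,\pi)$ by Proposition 13, and let $L_0$ be a large constant times $\log T$. With probability at least $1/(4T)$, the following all hold:

- the box of $a$ is good;
- $|N(a,\pi)|$ is the knapsack count;
- $\pi$ is $(\theta,L_0)$-loose.

Abandon the attempt if $a$ is in no box or $\pi$ is not loose.

Let $a^0$ be the least corner of the box. For $x\in\{0,\dots,p-1\}^n$, define
$$F(x)=\mathcal A(a^0+2^{-B}x)\bmod p,$$
with value $0$ if this is undefined. By Proposition 7, the chamber polynomial evaluated at $a^0+2^{-B}x$ reduces to a polynomial over $\mathbb F_p$ of degree at most $3n+1$. On a good box, it agrees with $F$ on at least a $1/(2T)$ fraction of $\mathbb F_p^n$.

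Since $p>2^n$, local list decoding applies. It yields $T^{O(1)}$ programs, and with constant probability one of them evaluates this polynomial everywhere. Reduce the error of each program by repetition, undo the affine change of variables, and apply Proposition 10. Record each result with both signs.

Repeat the whole attempt $O(Tn)$ times. The count is at most $2^m<p$, so we obtain a list of $T^{O(1)}$ numbers that contains it with probability $1-2^{-n}$.

**Choosing the right candidate.** We follow Cai et al. (1999). By the previous step, for any matrix over $\mathbb F_q$ of order at most $r$ we can list $\Lambda=T^{O(1)}$ values that include its permanent.

Let $M$ have order $s\ge2$. Let $M(x)$ be the matrix of polynomials of degree below $s$ whose values at $1,\dots,s$ are the minors of $M$ along its first row. Then $f(x)=\operatorname{per}M(x)$ has degree at most $s^2$, and it determines $\operatorname{per}M$.

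Compute lists for $f$ at $8s^2\Lambda$ distinct points. This gives at most $8s^2\Lambda^2$ pairs, of which $8s^2\Lambda$ lie on the graph of $f$. Univariate reconstruction returns $T^{O(1)}$ polynomials that include $f$.

Because $q\ge2^{r^2-1}$ exceeds every fixed power of $T$, we can find a point $x_0$ at which all these candidates differ. One recursive call computes $\operatorname{per}M(x_0)$, a permanent of order $s-1$, and so identifies $f$.

The recursion uses $T^{O(1)}$ lists in total, so all of them are correct with probability $1-o(1)$. Since $q>r!$, the result is the integer permanent of a $0/1$ matrix. The running time is $T^{O(1)}$ times the cost in Proposition 10, which gives both bounds. ∎
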